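# The limits of a reinforcement learning process in perfect information games with ties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the action-CPR (cumulative proportional reinforcement) rule, a player weights each action by the total payoff it has earned. Laslier and Walliser proved that the rule learns the subgame perfect path of a generic perfect information game. This paper treats all finite perfect information games with positive payoffs, allowing ties and chance moves. The process converges almost surely to a single subgame perfect equilibrium. The law of the limit has the same null sets as backward induction with ties broken by uniformly drawn lotteries, and the number of visits to each node follows an explicit power law. Convergence extends to nonnegative payoffs, provided that a mover whose equilibrium payoff is zero cannot affect the others' payoffs. Without this proviso, there is a two-player game in which the process, started from unit indices, almost surely fails even to approach the set of Nash equilibria.

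**Key Words:** equilibrium selection, learning, Pólya process, reinforcement, subgame perfect equilibrium.

## 1 Introduction

Laslier and Walliser (2005, henceforth LW) carried the CPR rule of Laslier, Topol and Walliser (2001) from normal form games to game trees. Each action has an index, which accumulates the payoffs of the plays that used it, and choice probabilities at a node are proportional to the indices. Their main theorem concerns perfect information games with positive payoffs, no chance moves and no ties. It states that the probability of playing the subgame perfect path tends to one almost surely.

The present paper determines what happens when ties are allowed. A game may then have a continuum of subgame perfect equilibria, with different payoffs, and the lottery used by an indifferent player changes the incentives of earlier movers. Three results are obtained for finite perfect information games with chance moves.

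First, if payoffs are positive, the whole strategy profile converges almost surely to one subgame perfect equilibrium (Theorem 1). Zero payoffs are also allowed under Assumption Z below, which holds in all common interest games and all two-player constant-sum games.

Second, for positive payoffs, the sets of equilibria that are reached with positive probability are characterized exactly (Theorem 2). They do not depend on the initial indices. The same theorem gives the growth exponent of the number of visits to each node, and hence the exact speed of convergence in the theorem of LW.

Third, Assumption Z cannot be dropped (Theorem 3). In a two-player game without chance moves and with unit initial indices, a player who can secure a payoff of 4 sees her average payoff return infinitely often close to 2.

The closest earlier results exclude ties that matter to other players. Jehiel and Samet (2005) study an averaging rule, with constant exploration in games with a unique subgame perfect equilibrium, and a simpler rule in win-lose games. Pak and Xu (2016) prove that the probability of subgame perfect play tends to one for a broad class of valuation rules. They assume that no player is indifferent between two outcomes unless all are, a condition also mentioned in a footnote of LW. Under that condition the equilibrium payoff vector is unique. Only the CPR rule is considered here, but that condition is removed.

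For a single urn, the corresponding phenomena are known. May and Flournoy (2009) and Zhang, Hu, Cheung and Chan (2014) obtain power laws for inferior colours. Aletti, May and Secchi (2009) show that the limit proportion has no atoms when two colours have equal mean rewards. Janson (2024) obtains powers with logarithmic corrections for triangular urns. The proofs below use the continuous time embedding of Athreya and Karlin (1968), in the form due to Rubin (see Davis, 1990). They follow LW in working backward through the tree. A related induction on urns appears in Kious, Mailler and Schapira (2022) for series-parallel graphs.

The difficulty created by ties concerns the speed at which exploration dies out. To settle between two equally good actions, a player needs the average payoffs of the ensuing subgames to converge fast enough, since their errors accumulate on a logarithmic time scale. A polynomial speed suffices, and under Assumption Z it passes from each subgame to the next. But a player who earns only from others' mistakes may receive only about $\log t$ rewards in $t$ periods. Her behavior then fluctuates enough to destabilize the game above her.

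## 2 Game and learning assumptions

The stage game has a finite set $I$ of players and a finite tree with root $r$. Each node is a decision node, a chance node or a terminal node. An action is identified with the node to which it leads. Write $A(n)$ for the set of successors of $n$, $G(n)$ for the subgame with root $n$, and $I(n)$ for the mover at a decision node, who has at least two actions. At a chance node, successor $a$ has a fixed probability $\kappa(a)>0$. Each terminal node $m$ carries a payoff vector $u(m)\in[0,\infty)^I$. The game is *positive* if all payoffs are strictly positive. It is *generic* if no player has the same payoff at two terminal nodes.

A *profile* $\sigma$ gives a lottery on $A(n)$ at every decision node $n$. Let $U^\sigma(n)$ be its expected payoff vector in $G(n)$. An action is *optimal* at $n$ if it maximizes $U^\sigma_{I(n)}(a)$ over $a\in A(n)$. By the one-deviation principle, $\sigma$ is a subgame perfect equilibrium (SPE) if and only if it uses only optimal actions at every decision node.

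The game is repeated, and all players follow the a-CPR (action-CPR) rule, with arbitrary initial indices $v_0(a)>0$:

- *Valuation.* For $a\in A(n)$, the index $v_t(a)$ is $v_0(a)$ plus the payoffs received by $I(n)$ in those of the first $t$ periods in which $a$ was used.
- *Decision.* If $n$ is reached in period $t+1$, action $a$ is chosen with probability $p_t(a)=v_t(a)/\sum_{b\in A(n)}v_t(b)$.

Thus $p_t$ is a random profile. Let $q_t(n)$ be the probability of reaching $n$ under $p_t$, and $N_t(n)$ the number of visits to $n$ in the first $t$ periods.

**Assumption Z** *If $\sigma$ is an SPE and $U^\sigma_{I(n)}(n)=0$ at a decision node $n$, then the vectors $U^\sigma(a)$, $a\in A(n)$, are all equal.*

Positive games satisfy the assumption vacuously. At a node of the kind described, every action gives the mover zero. The assumption therefore holds in common interest games and in two-player constant-sum games, where one payoff determines the others. It also holds in games without chance moves that satisfy the condition of Pak and Xu, since each SPE payoff vector of a subgame is then that of a terminal node. Finally, it is inherited by subgames, because any SPE of a subgame extends to an SPE of the whole game.

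## 3 Robust vs non-robust equilibria

This section describes the equilibria that the process will be shown to select. Call a profile *quasi-strict* if, at every decision node, its support is exactly the set of optimal actions. Let $Q$ be the set of these profiles, all of which are SPE. Call a profile *robust* if it belongs to $Q$, and so do all sufficiently close profiles with the same supports.

For a nonempty $S\subset A(n)$, let $\Delta(S)$ be the set of lotteries with support exactly $S$. Let $\lambda_S$ be the uniform probability on $\Delta(S)$, which is a point mass if $|S|=1$. Let $\lambda$ be the product, over decision nodes $n$, of the measures $\sum_{\emptyset\ne S\subset A(n)}\lambda_S$.

*Random backward induction* constructs a profile from the end of the tree. At each decision node, it computes the set $S$ of optimal actions against the lotteries already chosen, and draws the lottery at that node from $\lambda_S$. Let $\nu$ be the law of the resulting profile.

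**Claim 1** *For every Borel set $B$ of profiles, $\nu(B)=\lambda(B\cap Q)$. The measure $\nu$ is carried by the robust equilibria, and its support is their closure. If the game has more than one SPE, $\nu$ has no atom.*

**Proof.** The formula is proved by induction on the tree. At a chance root, both sides are products over the successor subgames. At a decision root, a profile belongs to $Q$ if and only if its restrictions to these subgames are quasi-strict and its root lottery lies in $\Delta(S)$, where $S$ is the resulting set of optimal actions. Fubini's theorem gives the formula.

Now fix supports $(S_n)$ and let $F=\prod_n\Delta(S_n)$. The set $Q\cap F$ is defined by polynomial equalities, which express indifference within each $S_n$, and by strict polynomial inequalities. If some equality is not an identity on $F$, then $Q\cap F$ is $\lambda$-null and contains no robust profile. Otherwise $Q\cap F$ is open in $F$. All its points are then robust, and all their neighborhoods have positive $\nu$-measure. This proves the second statement.

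If there are several SPE, take a minimal subgame with several SPE. Its proper subgames have unique SPE, so its root is a decision node with a fixed set $S$ of at least two optimal actions. Under $\nu$, the lottery at this node has the atomless law $\lambda_S$. **QED**

As an illustration, let player 1 either stop, with payoffs $(d,1)$, or continue. In the second case player 2 chooses between $(1,1)$ and $(3,1)$.

- If $d=2$, there is a segment of SPE in which player 2 randomizes equally and player 1 randomizes arbitrarily. None of them is robust. Under $\nu$, player 1 uses a pure action, and each of her two actions occurs with positive probability.
- If $d=3$, the pure SPE in which player 1 continues and player 2 chooses $(3,1)$ lies outside the support of $\nu$.

## 4 Convergence results

The first step is to run each subgame on its own clock. Attach to each decision node $n$ exponential variables $E_j(a)$ of mean one, for $a\in A(n)$ and $j\ge0$. Attach to each chance node a sequence of draws from $\kappa$. All these variables are independent.

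For each node $n$, define a sequence of terminal nodes $m_1(n),m_2(n),\dots$ by backward recursion. It is constant if $n$ is terminal. Otherwise, its $k$-th term is the first unused term of the sequence of the successor selected at the $k$-th visit to $n$. At a chance node, this successor is given by the $k$-th draw. At a decision node, put

$$V_k(a)=v_0(a)+\sum_{j=1}^k u_{I(n)}(m_j(a)),\qquad T_k(a)=\sum_{j=0}^{k-1}\frac{E_j(a)}{V_j(a)}.$$

Since $V_j(a)=O(j)$, the times $T_k(a)$ tend to infinity almost surely. For $k\ge1$ and $a\in A(n)$ they are almost surely distinct. Arrange them as $\tau_1<\tau_2<\cdots$, and select at the $k$-th visit the action to which $\tau_k$ belongs.

Let $R_s(a)=\max\{k:T_k(a)\le s\}$. Let $K_k(n,d)$ be the number of the first $k$ plays of $G(n)$ that pass through a node $d$. At a decision node,

$$K_k(n,a)=R_{\tau_k}(a),\qquad \sum_{a\in A(n)}R_{\tau_k}(a)=k. \tag{1}$$

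**Lemma 1** *The sequence $(m_k(n))$ has the law of the successive outcomes of the a-CPR process in $G(n)$. The sequences of the successors of $n$ are mutually independent, and independent of the variables attached to $n$.*

**Proof.** Independence holds because disjoint families of variables are used. For the law, argue by induction and fix a history of $k$ plays of $G(n)$. It prescribes $k$ choices at $n$ and an initial segment of each successor's sequence. By independence and the induction hypothesis, the probability of these segments is the product of the a-CPR probabilities of all moves below $n$ in the history.

Condition now on the successors' sequences. At a decision node, the processes $R_s(a)$ are independent birth processes with successive rates $V_j(a)$. By lack of memory, each selection is made with probabilities proportional to the current indices. At a chance node, it is made according to $\kappa$. This supplies the remaining factors of the probability of the history. **QED**

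From now on the process is realized in this way, so that $N_t(d)=K_t(r,d)$.

Some vocabulary on growth rates is needed. A *monomial* is a function
$$Cx^{\alpha_0}(\log x)^{\alpha_1}\cdots(\log_h x)^{\alpha_h},$$
where $C>0$, the exponents are real, and $\log_h$ is the $h$-fold logarithm. Its *degree* is $\alpha_0$. A function or sequence is *regular* if it is asymptotically equivalent to a monomial. Three facts will be used.

- (R1) Sums, products and real powers of regular functions are regular. Every regular function has a limit in $[0,\infty]$.
- (R2) If $f$ and $g$ are regular and $g\to\infty$, then $f\circ g$ is regular.
- (R3) If $f$ is regular of degree $\alpha_0>0$, there is a monomial $g$ of degree $1/\alpha_0$ with $g(f(x))\sim x$.

For (R1), compare exponents lexicographically. For (R2), if $\alpha_j$ is the first nonzero exponent of $g$, then $\alpha_j>0$ and $\log g\sim\alpha_j\log_{j+1}x$, so all iterated logarithms of $g$ are regular. For (R3), $y=f(x)$ gives $\log y\sim\alpha_0\log x$ and $\log_jy\sim\log_jx$ for $j\ge2$; substitute these and solve for $x$.

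The next lemma describes one clock. By Lemma 1, it applies to each action $a$ conditionally on the sequence $(V_j(a))$.

**Lemma 2** *Let $(V_j)$ be a fixed positive nondecreasing sequence with $V_j=O(j)$. Define $T_k$ and $R_s$ as above, and put $H_k=\sum_{j<k}1/V_j$. The following hold almost surely.*

*(a) $T_k\sim H_k$. If $\liminf V_j/j>0$, then $T_k-H_k$ converges.*

*(b) If $V_j=\mu j+O(j^{1-\delta})$, with $\mu>0$ and $0<\delta\le1/3$, then*
$$R_s=We^{\mu s}\bigl(1+O(e^{-\delta\mu s})\bigr),$$
*where the law of $W$ is equivalent to Lebesgue measure on $(0,\infty)$.*

*(c) If $V$ is regular of degree $\gamma<1$, then $T_k\sim k/((1-\gamma)V_k)$, and $R$ is regular of degree $1/(1-\gamma)$.*

**Proof.** A series of independent centered variables with summable variances converges almost surely.

(a) Since $V_jH_{j+1}\ge j+1$, the series $\sum_j(E_j-1)/(V_jH_{j+1})$ converges. As $H_k\to\infty$, Kronecker's lemma gives $T_k-H_k=o(H_k)$. If $\liminf V_j/j>0$, the series $X=\sum_j(E_j-1)/V_j$ itself converges.

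(b) The series $\sum_j j^\delta(E_j-1)/V_j$ converges. Summation by parts then gives $T_k-H_k=X+O(k^{-\delta})$. Moreover $\mu H_k=\log k+c+O(k^{-\delta})$ for a constant $c$. With $W=e^{-c-\mu X}$, this yields
$$\mu T_k=\log k-\log W+O(k^{-\delta}).$$
The estimate for $R_s$ follows from $T_{R_s}\le s<T_{R_s+1}$.

To find the law of $W$, write $X=E_0/V_0+X'$, with $X'$ independent of $E_0$. For any $J$, there is positive probability that $E_j<1/2$ for $1\le j<J$ and that the independent centered tail $\sum_{j\ge J}(E_j-1)/V_j$ is nonpositive. Since $H_J\to\infty$, the variable $X'$ is unbounded below. Hence the density of $X$,
$$x\mapsto V_0\,\mathbb E\bigl[e^{-V_0(x-X')}\mathbf 1_{\{X'<x\}}\bigr],$$
is positive everywhere.

(c) Karamata's theorem (Bingham, Goldie and Teugels, 1987, Section 1.5) states that $\sum_{j<k}f(j)\sim kf(k)/(1-\gamma)$ when $f$ is regularly varying of index $-\gamma>-1$. Apply it to $f=1/V$ and use (a). In particular $T_{k+1}\sim T_k$, so $T_{R_s}\sim s$. The statement on $R$ follows from (R3). **QED**

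The first main result removes the genericity assumption.

**Theorem 1** *Consider a finite perfect information game, possibly with chance moves, whose payoffs are nonnegative and satisfy Assumption Z. Under the a-CPR rule, almost surely:*

*(i) $p_t$ converges to a subgame perfect equilibrium $\pi$;*

*(ii) the average payoff vector of the first $t$ periods is $U^\pi(r)+O(t^{-\delta})$ for some random $\delta>0$;*

*(iii) for every node $n$, $N_t(n)$ is regular and tends to infinity.*

**Proof.** We show by backward induction that, for each node $n$, there are almost surely an SPE $\pi$ of $G(n)$ and a number $\delta\in(0,1/3]$ with the following properties.

- (H1) The profile in $G(n)$ after $k$ plays of $G(n)$ tends to $\pi$.
- (H2) $\sum_{j\le k}u(m_j(n))=kU^\pi(n)+O(k^{1-\delta})$.
- (H3) For each node $d$ of $G(n)$, $K_k(n,d)$ is regular and tends to infinity.

These properties are trivial at a terminal node. Suppose that they hold at the successors of $n$, with a common $\delta$. This defines $\pi$ below $n$, and gives

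$$\sum_{j\le k}u(m_j(n))=\sum_{a\in A(n)}K_k(n,a)\,U^\pi(a)+O(k^{1-\delta}). \tag{2}$$

For $d$ in $G(a)$, one has $K_k(n,d)=K_{K_k(n,a)}(a,d)$. By (R2), it is therefore enough to check (H3) for $d\in A(n)$. Once this is done, (H1) has to be checked only at $n$ itself.

If $n$ is a chance node, the law of the iterated logarithm gives $K_k(n,a)=\kappa(a)k+O(k^{2/3})$, and all three properties follow.

Let $n$ be a decision node, with mover $i$. Put $\mu_a=U_i^\pi(a)$ and $\mu=\max_a\mu_a$. If $\mu_a>0$, then (H2) at $a$ and Lemma 2(b) give

$$R_s(a)=W_ae^{\mu_as}\bigl(1+O(e^{-\delta\mu_as})\bigr). \tag{3}$$

If $\mu_a=0$, consider
$$V_k(a)=v_0(a)+\sum_m u_i(m)K_k(a,m),$$
where $m$ ranges over the terminal nodes of $G(a)$. This sequence is regular by (H3) and (R1). It is $O(k^{1-\delta})$ by (H2), so its degree is less than one. By Lemma 2(c), $R_s(a)$ is regular of positive degree.

*First case: $\mu>0$.* Let $S=\{a:\mu_a=\mu\}$ and $W=\sum_{a\in S}W_a$. Define

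$$\pi(a)=W_a/W\quad(a\in S),\qquad \pi(a)=0\quad(a\notin S). \tag{4}$$

This extends $\pi$ to an SPE of $G(n)$. Choose $\eta\in(0,\delta]$ such that $\mu_a\le(1-\eta)\mu$ for every $a\notin S$. For every action,
$$R_s(a)=\pi(a)We^{\mu s}+O(e^{(1-\eta)\mu s}).$$
By (1), $k=We^{\mu\tau_k}(1+O(e^{-\eta\mu\tau_k}))$. Hence
$$K_k(n,a)=\pi(a)k+O(k^{1-\eta}).$$
Together with (2), this proves (H2) with exponent $\eta$. The index of $a$ after $k$ visits to $n$, divided by $k$, tends to $\mu_a\pi(a)=\mu\pi(a)$. This proves (H1).

For (H3), if $\mu_a>0$, then (3) gives

$$K_k(n,a)\sim W_a(k/W)^{\mu_a/\mu}. \tag{5}$$

If $\mu_a=0$, apply (R2) to $R_s(a)$ and $\tau_k\sim(\log k)/\mu$.

*Second case: $\mu=0$.* The sum $\sum_aR_s(a)$ is regular of positive degree. By (1) and (R3), $\tau_k$ is regular, and (R2) gives (H3). The indices $V_{K_k(n,a)}(a)$ are then regular, and so are the choice probabilities at $n$. Being bounded, these probabilities converge by (R1). Every action at $n$ is optimal, so their limit extends $\pi$ to an SPE of $G(n)$. This proves (H1). By Assumption Z, all vectors $U^\pi(a)$ equal $U^\pi(n)$, so (2) reduces to (H2).

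The theorem is the case $n=r$. **QED**

The second main result identifies the limit and the speed of learning. In a positive game, define for each node $d$

$$\rho(d)=\prod\frac{U^\pi_{I(n)}(a)}{U^\pi_{I(n)}(n)}\in(0,1],$$

where the product runs over the moves $n\to a$ made by players on the path from $r$ to $d$.

**Theorem 2** *Consider the a-CPR process in a positive finite perfect information game, possibly with chance moves.*

*(i) For every Borel set $B$ of profiles,*
$$\mathbb P(\pi\in B)>0\iff\nu(B)>0.$$
*In particular, $\pi$ is almost surely robust, and the support of its law is the closure of the robust equilibria. If there are several SPE, each one is the limit with probability zero.*

*(ii) Almost surely, for every node $d$ there is a constant $C(d)\in(0,\infty)$ such that*
$$N_t(d)\sim C(d)\,t^{\rho(d)},\qquad q_t(d)\sim\rho(d)\,C(d)\,t^{\rho(d)-1}.$$

**Proof.** (i) We show by induction that the law of $\pi$ in $G(n)$ is equivalent to the law $\nu_n$ of random backward induction in $G(n)$. Let $\pi'$ be the family of restrictions of $\pi$ to the successor subgames. These restrictions are independent, so the law of $\pi'$ is equivalent to $\nu'=\bigotimes_{a\in A(n)}\nu_a$. This settles the case of a chance node.

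At a decision node, condition on all variables attached to nodes strictly below $n$. This fixes $\pi'$, the set $S=S(\pi')$ of optimal actions, and the sequences $V(a)$. The variables $W_a$, $a\in S$, are then independent. By Lemma 2(b), their joint law is equivalent to Lebesgue measure on $(0,\infty)^S$. The map sending a vector to its sum and its normalization is a diffeomorphism from this orthant onto $(0,\infty)\times\Delta(S)$. The conditional law of the lottery (4) is thus equivalent to $\lambda_S$.

Let $B$ be a Borel set of profiles of $G(n)$. Write $B_{\sigma'}$ for the set of root lotteries that complete $\sigma'$ to an element of $B$. Then $B$ has probability zero if and only if $\lambda_{S(\pi')}(B_{\pi'})=0$ almost surely. Since the law of $\pi'$ is equivalent to $\nu'$, this holds if and only if
$$\nu_n(B)=\int\lambda_{S(\sigma')}(B_{\sigma'})\,d\nu'(\sigma')=0.$$
The remaining assertions follow from Claim 1.

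(ii) For a move $n\to a$ by a player, (5) shows that $N_t(a)$ is asymptotic to a positive multiple of $N_t(n)^{\mu_a/\mu}$. For a chance move, $N_t(a)\sim\kappa(a)N_t(n)$. Composing these relations along the path to $d$ gives the first formula.

By (H2), $v_t(a)\sim\mu_aN_t(a)$ and $\sum_{b\in A(n)}v_t(b)\sim\mu N_t(n)$. Hence
$$p_t(a)\sim\frac{\mu_a}{\mu}\,\frac{N_t(a)}{N_t(n)}.$$
Multiplying along the path, chance moves included, gives $q_t(d)\sim\rho(d)N_t(d)/t$. **QED**

Two consequences concern the games studied by LW and by Jehiel and Samet.

**Corollary 1** *Consider a game without chance moves and with at least one decision node. The following hold almost surely.*

*(i) If the game is positive and generic, the probability of leaving the SPE path in period $t$ is asymptotic to $Ct^{\rho^*-1}$, for a random $C\in(0,\infty)$. Here $\rho^*<1$ is the largest ratio $U^\pi_{I(n)}(a)/U^\pi_{I(n)}(n)$ over nodes $n$ on that path and non-equilibrium actions $a\in A(n)$.*

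*(ii) If there are two players and every payoff vector is $(1,0)$ or $(0,1)$, the player with a winning strategy loses at most $(\log t)^{1+o(1)}$ of the first $t$ plays.*

**Proof.** For (i), sum the formula for $q_t(a)$ over the possible first deviations $a$.

For (ii), let $e_k(n)$ count the first $k$ plays of $G(n)$ that are lost by the player who has a winning strategy in $G(n)$. We prove $e_k(n)\le(\log k)^{1+o(1)}$ by induction. If the mover at $n$ has no winning strategy, then $e_k(n)\le\sum_ae_k(a)$. Otherwise $\mu=1$ and $\tau_k\sim\log k$. A losing action $a$ has index $V_k(a)=v_0(a)+e_k(a)$, which is regular of degree zero. By Lemma 2(c), it is used $(\log k)^{1+o(1)}$ times. Each winning action $a$ contributes at most $e_k(a)$ further losses. **QED**

## A Appendix

This appendix shows that Theorem 1 is false without Assumption Z. Consider the following game, with all initial indices equal to 1.

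| Node | Mover | Successors |
|---|---|---|
| $r$ | 1 | $(4,0)$ or $w$ |
| $w$ | 2 | $x$ or $x'$ |
| $x'$ | 1 | $(6,0)$ or $(3,1)$ |
| $x$ | 1 | $(1,1)$ or $y$ |
| $y$ | 2 | $z_1$ or $z_3$ |
| $z_c$, for $c=1,3$ | 1 | $(c,0)$ or $(0,c)$ |

The assumption fails at $y$, where player 2 gets zero in equilibrium but decides whether player 1 gets 1 or 3.

**Theorem 3** *In this game, almost surely, both 2 and 6 are limit points of player 1's average payoff, and also of her expected payoff $U_1^{p_t}(r)$. Since every Nash equilibrium gives her at least 4, the distance from $p_t$ to the set of Nash equilibria almost surely does not tend to zero.*

**Proof.** All estimates hold almost surely, with constants that may be random. Write $\ell=\log k$ and $\varepsilon=(\log\ell)/\ell$. In each step, $\tau_k$ refers to the node under study.

*Step 1: the nodes $z_c$.* The action $(0,c)$ is never reinforced, so its clock is a Poisson process $\Pi_c$ of rate one. The processes $\Pi_1$ and $\Pi_3$ are independent. Put

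$$P_c(s)=c\,\Pi_c(s/c),\qquad D=P_3-P_1,\qquad Y(s)=\int_1^s\frac{D(\theta)}{\theta}\,d\theta.$$

Chernoff's bound and the Borel–Cantelli lemma at integer times, followed by monotonicity, give for every $C>0$

$$P_c(s)=s+O(\sqrt{s\log s}),\qquad P_c(s+C\log s)-P_c(s-C\log s)=O(\log s). \tag{6}$$

Thus $D(s)/s=O(\sqrt{(\log s)/s})$ and $Y(s)=O(\sqrt{s\log s})$. Moreover

$$Y(s')=Y(s)+O(\log s)\quad\text{whenever }s'=s+O(\sqrt{s\log s}). \tag{7}$$

By (1) and Lemma 2(b) applied to the action $(c,0)$, one has $c\tau_k=\ell+O(1)$. In $k$ plays of $G(z_c)$, player 2 therefore earns $P_c(\ell+O(1))$ and player 1 earns $ck+O(\ell)$. By (6),

$$V_j(z_c)=P_c(\ell)+O(\log\ell)\quad\text{uniformly for }k/\ell^2\le j\le k+1. \tag{8}$$

*Step 2: the node $y$.* Since $V_j(z_c)\sim\log j$, Lemma 2(c) gives $T_j(z_c)\sim j/\log j$, and so $R_s(z_c)\sim s\log s$. The counts $k_c=K_k(y,z_c)$ are thus both asymptotic to $k/2$.

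This can be refined, using $\sum_{h<j}E_h(z_c)=j+O(j^{2/3})$. In the sum defining $T_j(z_c)$, the terms of rank less than $k/\ell^2$ contribute $O(k/\ell^2)$, because indices are at least 1. Applying (8) to the other terms gives
$$T_j(z_c)=\frac{j}{P_c(\ell)}\bigl(1+O(\varepsilon)\bigr)\quad\text{uniformly for }k/3\le j\le k+1.$$
Since $T_{k_c}(z_c)\le\tau_k<T_{k_c+1}(z_c)$, it follows that $k_c=\tau_kP_c(\ell)(1+O(\varepsilon))$. By (6),
$$\frac{k_3-k_1}{k}=\frac{D(\ell)}{P_1(\ell)+P_3(\ell)}+O(\varepsilon)=\frac{D(\ell)}{2\ell}+O(\varepsilon).$$
Player 1's index for $y$ is therefore

$$V_k(y)=k_1+3k_3+O(\ell)=2k\Bigl(1+\frac{D(\ell)}{4\ell}+O(\varepsilon)\Bigr). \tag{9}$$

*Step 3: the node $x$.* As $(D(\ell)/\ell)^2=O(\varepsilon)$, relations (6) and (9) imply
$$\frac1{V_k(y)}=\int_{\log k}^{\log(k+1)}\Bigl(\frac12-\frac{D(s)}{8s}+O\Bigl(\frac{\log s}{s}\Bigr)\Bigr)ds.$$
Summing and using Lemma 2(a), one obtains
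$$T_k(y)=\ell/2-Y(\ell)/8+O(\log^2\ell).$$

The clock of the action $(1,1)$ satisfies $R_s\sim We^s$. When $y$ has been used $j$ times, this action has thus been used
$$j^{1/2}\exp\bigl(-Y(\log j)/8+O((\log\log j)^2)\bigr)=j^{1/2+o(1)}$$
times. In particular $K_k(x,y)\sim k$. Player 2 earns only $O(\ell)$ below $y$, so her index for $x$ satisfies

$$V_k(x)=k^{1/2}\exp\bigl(-Y(\ell)/8+O(\log^2\ell)\bigr). \tag{10}$$

Player 1 earns $2k+o(k)$ in $k$ plays of $G(x)$. Her expected payoff in $G(x)$ also tends to 2. Indeed, the probabilities of $y$ at $x$ and of $(c,0)$ at $z_c$ tend to one, and the lottery at $y$ tends to $(1/2,1/2)$.

*Step 4: the node $w$.* We first show that

$$T_k(x)=k^{1/2}\exp\bigl(Y(\ell)/8+O(\log^2\ell)\bigr). \tag{11}$$

By Lemma 2(a), it suffices to estimate $\sum_{j<k}1/V_j(x)$. This sum is at least $k/V_k(x)$, which gives the lower bound. For the upper bound, note that $s/4+Y(s)/8$ is eventually increasing. By (10), for some fixed $j_0$ and all $j_0\le j<k$,
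$$1/V_j(x)\le j^{-3/4}k^{1/4}\exp\bigl(Y(\ell)/8+O(\log^2\ell)\bigr).$$
Summation proves (11).

In $G(x')$, formula (5) shows that $(3,1)$ is used asymptotically $Ck^{1/2}$ times, with $C>0$. Hence $V_k(x')\sim Ck^{1/2}$ and $T_k(x')\sim2k^{1/2}/C$. Player 1's average and expected payoffs in $G(x')$ tend to 6.

Let $J=K_k(w,x)$ and $J'=K_k(w,x')$. Both tend to infinity, and comparing the two clocks gives
$$2\log\tau_k=\log J+Y(\log J)/4+O(\log^2\ell)=\log J'+O(1).$$
Since $\max(J,J')\ge k/2$, this forces $\log J=\ell+O(\sqrt{\ell\log\ell})$. By (7) and (10),

$$\log\frac{J'}{J}=\frac{Y(\ell)}4+O(\log^2\ell),\qquad
\log\frac{V_{J'}(x')}{V_J(x)}=\frac{Y(\ell)}4+O(\log^2\ell). \tag{12}$$

Finally, player 1's index for $w$ is

$$V_k(w)=2J+6J'+o(k). \tag{13}$$

*Step 5: oscillations of $Y$.* Consider a centered random walk $(S_L)$ with step variance $\sigma^2\in(0,\infty)$, interpolated linearly. Strassen's theorem (1964) concerns the functions $\xi\mapsto S_{L\xi}/\sqrt{2\sigma^2L\log\log L}$ on $[0,1]$. It states that, almost surely, their uniform limit points are exactly the absolutely continuous functions $f$ with $f(0)=0$ and $\int_0^1f'^2\le1$.

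At integer times, $D$ is such a walk, with $\sigma^2=4$. By (6), interpolation changes it by $O(\log L)$ on $[0,L]$. Put $\varphi_L=\sqrt{8L\log\log L}$ and take $f(\xi)=\xi/4-\xi^2$, for which $\int_0^1 f'^2=43/48$. There is almost surely a sequence of integers $L\to\infty$ along which $D(L\xi)/\varphi_L\to f(\xi)$ uniformly. All limits below are taken along this sequence.

The law of the iterated logarithm gives $|D(L\zeta)|/\varphi_L=O(\sqrt\zeta)$ uniformly for $1/L\le\zeta\le1$. By dominated convergence, for every $\xi\in(0,1]$,
$$\frac{Y(L\xi)}{\varphi_L}=\int_{1/L}^{\xi}\frac{D(L\zeta)}{\varphi_L\,\zeta}\,d\zeta\longrightarrow\frac{\xi(1-2\xi)}4.$$

Take $k=\lfloor e^{L\xi}\rfloor$. Since $\log^2L=o(\varphi_L)$, relations (12) and (13) show that, after $k$ visits to $w$:

- if $\xi<1/2$, the frequency and the probability of $x'$ tend to one, and $V_k(w)/k\to6$;
- if $\xi>1/2$, the frequency and the probability of $x$ tend to one, and $V_k(w)/k\to2$.

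*Step 6: the root.* By (13), $j/V_j(w)$ is bounded. Lemma 2(a) and bounded convergence give, for $k=\lfloor e^{L\xi}\rfloor$,
$$\frac{T_k(w)}L=\int_0^\xi\frac{e^{L\zeta}}{V_{\lfloor e^{L\zeta}\rfloor}(w)}\,d\zeta+o(1)\longrightarrow
\begin{cases}\xi/6&\text{if }\xi\le1/2,\\ \xi/2-1/6&\text{if }\xi\ge1/2.\end{cases}$$

Let $t$ be the period in which $w$ is chosen for the $k$-th time. By Lemma 2(b), the action $(4,0)$ has by then been used $\exp(4T_k(w)+O(1))$ times. This number is $e^{L/6+o(L)}$ for $\xi=1/4$, and $e^{8L/15+o(L)}$ for $\xi=3/5$. In both cases it is $o(k)$, so the frequency and the probability of $w$ at these dates tend to one.

By Step 5, player 1's average and expected payoffs tend to 6 along the dates given by $\xi=1/4$. They tend to 2 along the dates given by $\xi=3/5$. The last assertion of the theorem follows from the uniform continuity of $\sigma\mapsto U_1^\sigma(r)$. **QED**

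Adding any positive constant to all payoffs of this game leaves its equilibria unchanged and, by Theorem 1, restores convergence. The example uses particular initial indices. Whether convergence holds for almost all initial indices in every game with nonnegative payoffs is not settled here.
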